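# A Short Correctness Proof for the Repaired Mapping from DLR± to ALCQI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Artale and Franconi that reduces satisfiability in the n-ary description logic DLR± to satisfiability in ALCQI. One induction on DLR± expressions serves both directions, and an explicit product with the integers replaces tree models. The theorem as printed needs three repairs, concerning empty counts in projections, counting along role chains, and identifiers of unused tuples. We show that it fails if any one of them is omitted, and we prove the repaired theorem and ExpTime-completeness for the whole of DLR±.

## 1 Introduction

This paper simplifies the proof that a DLR± knowledge base is equisatisfiable with its reification in ALCQI [Artale and Franconi, 2016]. The original proof builds a model in each direction, checks two inclusions by structural induction for each model, and relies on the tree model property of ALCQI. We make two changes:

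- **One induction replaces four.** Both constructions satisfy the same invariant: following a reification role amounts to projecting a tuple. Under this invariant, all counting constructs reduce to one equality of cardinalities (Lemma 2).
- **One formula replaces tree models.** Two objects must not reify the same tuple. We replace each object $d\in\mathbb N$ by the pairs $(d,a)$ with $a\in\mathbb Z$, and let the $i$-th role add $i\cdot d$ to the second coordinate. Since two points determine a line, an object is then determined by its successors along any two role names (Lemma 3).

The printed theorem is false when read literally. The examples at the end of Section 5 show why we make the following repairs.

- A projection contains only tuples that occur in the projected relation, and its translation says so. This correction is due to [Artale et al., 2017].
- "At most one" along a role chain keeps its intended meaning, but is expanded into ALCQI differently.
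- The printed semantics gives an identifier to every possible tuple, whereas the mapping provides identifiers only for the tuples in use. We prove both versions: the mapping is correct if only the tuples in use need identifiers, and a few extra axioms make it correct if all tuples do.

The mapping descends from the one for DLR in [Calvanese et al., 1998]. Duplicate reifications have been removed by unravelling (see also [Iso-Tuisku and Kuusisto, 2021]), and by copying a model and exchanging role fillers [Calvanese et al., 1999]. Our product is closest to the latter method. It is a voltage graph construction [Gross, 1974], and products with groups were used in place of unravellings in [Otto, 2002]. Using lines to exclude four-cycles is classical [Kővári et al., 1954].

## 2 Syntax of DLR⁺

A *signature* has finite sets of concept names $CN$, relation names $RN$ and attributes $U$. Each relation name has a set $\tau(RN)$ of at least two attributes. Concepts and relations are generated by

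$$
\begin{aligned}
C&\to \top\mid\bot\mid CN\mid\neg C\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid \exists^{\lessgtr q}[U]R\mid \circledcirc R\mid \odot RN\\
R&\to RN\mid R_1\setminus R_2\mid R_1\sqcap R_2\mid R_1\sqcup R_2\mid \sigma_{U:C}R\mid \exists^{\lessgtr q}[X]R .
\end{aligned}
$$

Here $q\ge1$, the symbol $\lessgtr$ is $\le$ or $\ge$, and $\exists$ abbreviates $\exists^{\ge1}$. Expressions are well typed: $U\in\tau(R)$, $X\subsetneq\tau(R)$ with $|X|\ge2$, and $\tau(R_1)=\tau(R_2)$. The projection $\exists^{\lessgtr q}[X]R$ has signature $X$, and the other compound relations inherit the signature of their relation operands.

A *knowledge base* $\mathcal{KB}$ is a finite set of inclusions $C_1\sqsubseteq C_2$ and $R_1\sqsubseteq R_2$. The language also allows attributes to be declared synonymous by a renaming schema. As in the original proof, we assume that each attribute has been replaced by a fixed representative of its synonyms, so the schema can be forgotten.

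For example, if $\tau(R)=\{U_1,U_2,U_3\}$, the following axiom makes $\{U_1,U_2\}$ a key of $R$:

$$\exists[U_1,U_2]R\sqsubseteq\exists^{\le1}[U_1,U_2]R .$$

## 3 Semantics

A *tuple* over a set $\Delta$ is a partial function $t$ from the attributes to $\Delta$. It is an *$X$-tuple* if its domain is $X$, and $t[Y]$ denotes its restriction to $Y$.

An *interpretation* $\mathcal I$ has a nonempty domain $\Delta$, sets $CN^{\mathcal I}\subseteq\Delta$, and sets $RN^{\mathcal I}$ of $\tau(RN)$-tuples. It also has injections $\imath$ and $\ell_{RN}$ from the set of all tuples into $\Delta$, which assign the global and the local identifiers.

The Boolean operators have their set-theoretic meaning. For an $X$-tuple $s$, let $n_R(s)=|\{t\in R^{\mathcal I}\mid t[X]=s\}|$. Then

$$
\begin{aligned}
(\exists^{\lessgtr q}[U]R)^{\mathcal I}&=\{d\in\Delta\mid n_R(\langle U{:}\,d\rangle)\lessgtr q\},\\
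(\exists^{\lessgtr q}[X]R)^{\mathcal I}&=\{X\text{-tuples } s\mid n_R(s)\ge1\text{ and } n_R(s)\lessgtr q\},\\
(\sigma_{U:C}R)^{\mathcal I}&=\{t\in R^{\mathcal I}\mid t(U)\in C^{\mathcal I}\},\\
(\circledcirc R)^{\mathcal I}&=\imath(R^{\mathcal I}),\qquad (\odot RN)^{\mathcal I}=\ell_{RN}(RN^{\mathcal I}).
\end{aligned}
$$

The condition $n_R(s)\ge1$ is the first repair. A *model* of $\mathcal{KB}$ is an interpretation in which all its inclusions hold. Satisfiability and entailment are defined as usual.

## 4 The DLR± Fragment

Let $\mathscr T$ consist of the signatures $\tau(RN)$, the singletons $\{U\}$, and the sets $X$ onto which a projection in $\mathcal{KB}$ is taken. We call these sets *nodes*. The *children* of a node are the maximal nodes properly contained in it, and paths lead from nodes to their children. The knowledge base is in DLR± if:

- **(F1)** the nodes form a multitree, that is, there is at most one path from any node to any other;
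- **(F2)** whenever $\exists^{\lessgtr q}[X]R$ or $\exists^{\lessgtr q}[U]R$ occurs with $q>1$, the node $X$, respectively $\{U\}$, is a child of $\tau(R)$.

Let $X$ be a node with $|X|\ge2$. Each $U\in X$ lies in some child of $X$, because $\{U\}$ is a node. By (F1) it lies in only one. Hence *the children of $X$ partition $X$, and there are at least two of them.*

A tuple is *active* in $\mathcal I$ if it equals $t[X]$ for some $t\in RN^{\mathcal I}$ and some node $X\subseteq\tau(RN)$ with $|X|\ge2$. The relations occurring in $\mathcal{KB}$ contain only active tuples, since projections are taken onto nodes and the other operators create no tuples.

The expressions of $\mathcal{KB}$ can therefore be evaluated when the injection $\imath$ is defined only on the active tuples, and each injection $\ell_{RN}$ only on $RN^{\mathcal I}$. We call such a structure a *weak interpretation*, and a *weak model* if it satisfies $\mathcal{KB}$. Every model restricts to a weak model.

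## 5 The Mapping from DLR± to ALCQI

ALCQI has the Boolean operators and the concepts $\exists^{\lessgtr q}S.C$, where $S$ is a role name or its inverse; $\forall S.C$ abbreviates $\neg\exists S.\neg C$. The mapping uses the following names:

- a concept $A_{RN}^X$ for each node $X\subseteq\tau(RN)$, where we write $A_{RN}$ for $A_{RN}^{\tau(RN)}$;
- a role $Q_Y$ for each node $Y$ that is a child of some node;
- a concept $A^l_{RN}$ and a role $Q_{RN}$ for each relation name.

If $\tau(R),Y_1,\dots,Y_n=Y$ is the path from $\tau(R)$ to $Y$, let $P_{R,Y}$ be the role chain $Q_{Y_1}\circ\dots\circ Q_{Y_n}$. The translation $\dagger$ fixes $\top$, $\bot$ and the concept names, commutes with $\neg,\sqcap,\sqcup$, and satisfies

$$
\begin{gathered}
RN^\dagger=A_{RN},\qquad (\odot RN)^\dagger=A^l_{RN},\qquad (\circledcirc R)^\dagger=R^\dagger,\\
(R_1\setminus R_2)^\dagger=R_1^\dagger\sqcap\neg R_2^\dagger,\qquad
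(\sigma_{U:C}R)^\dagger=R^\dagger\sqcap\forall P_{R,\{U\}}.C^\dagger,\\
(\exists^{\lessgtr q}[U]R)^\dagger=\exists^{\lessgtr q}P_{R,\{U\}}^-.R^\dagger,\\
(\exists^{\lessgtr q}[X]R)^\dagger=\exists P_{R,X}^-.R^\dagger\sqcap\exists^{\lessgtr q}P_{R,X}^-.R^\dagger .
\end{gathered}
$$

A chain denotes the composition of its roles, and is eliminated as follows. The quantifiers $\exists$ and $\forall$ are nested. By (F2), the only other quantifier on a chain of length greater than one is $\exists^{\le1}=\neg\exists^{\ge2}$, applied to a chain of inverse roles. For a chain with first role $S$ and remainder $P$, put

$$\exists^{\ge2}(S\circ P).C\ :=\ \exists^{\ge2}S.\exists P.C\ \sqcup\ \exists S.\exists^{\ge2}P.C. \tag{1}$$

This is the second repair. It is exact when the roles $Q_Y$ are functional, since distinct $S$-successors then have disjoint sets of $P$-successors.

The *structural axioms* are:

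$$
\begin{array}{lll}
\gamma_{dsj}:& A^X_{RN_1}\sqsubseteq\neg A^Y_{RN_2} & (X\ne Y,\ |X|,|Y|\ge2),\\[3pt]
\gamma_{rel}:& A^X_{RN}\sqsubseteq\exists Q_Y.A^Y_{RN},\quad \exists^{\ge2}Q_Y.\top\sqsubseteq\bot & (Y\text{ a child of }X),\\[3pt]
\gamma_{lobj}:& A_{RN}\sqsubseteq\exists Q_{RN}.A^l_{RN},\quad \exists^{\ge2}Q_{RN}.\top\sqsubseteq\bot,\\
& A^l_{RN}\sqsubseteq\exists Q_{RN}^-.A_{RN},\quad \exists^{\ge2}Q_{RN}^-.\top\sqsubseteq\bot .
\end{array}
$$

The TBox $\gamma(\mathcal{KB})$ consists of these axioms and of $E_1^\dagger\sqsubseteq E_2^\dagger$ for each inclusion $E_1\sqsubseteq E_2$ in $\mathcal{KB}$. It has polynomially many distinct subconcepts, so naming them gives a TBox of polynomial size.

The third repair leaves room for the identifiers of unused tuples. Let $F$ be a fresh role, and let $G$ be the union of all $A^X_{RN}$ with $|X|\ge2$. Put

$$\gamma_{free}=\{\top\sqsubseteq\exists F.\neg G\}\cup\{\top\sqsubseteq\exists F.\neg A^l_{RN}\mid RN\text{ a relation name}\}.$$

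**Theorem 1.** *Let $\mathcal{KB}$ be a DLR± knowledge base, with projections interpreted as in Section 3 and chains expanded as above.*

*(a) $\mathcal{KB}$ has a weak model iff $\gamma(\mathcal{KB})$ is satisfiable.*

*(b) $\mathcal{KB}$ has a model iff $\gamma(\mathcal{KB})\cup\gamma_{free}$ is satisfiable.*

We first state the invariant shared by the two directions. Given a weak interpretation $\mathcal I$, write $\widehat t=\imath(t)$ if $t$ is active, and $\widehat t=d$ if $t=\langle U{:}\,d\rangle$. A model $\mathcal J$ of the structural axioms *mirrors* $\mathcal I$ if it has the same domain and:

- **(M1)** $CN^{\mathcal J}=CN^{\mathcal I}$, $\ A_{RN}^{\mathcal J}=\imath(RN^{\mathcal I})$ and $(A^l_{RN})^{\mathcal J}=\ell_{RN}(RN^{\mathcal I})$;
- **(M2)** if $t$ is an active $X$-tuple and $Y$ is a child of $X$, then $(\widehat t,\widehat{t[Y]})\in Q_Y^{\mathcal J}$.

**Lemma 2.** *If $\mathcal J$ mirrors $\mathcal I$, then $(C^\dagger)^{\mathcal J}=C^{\mathcal I}$ and $(R^\dagger)^{\mathcal J}=\imath(R^{\mathcal I})$ for all $C$ and $R$ occurring in $\mathcal{KB}$. Consequently, $\mathcal I\models\mathcal{KB}$ iff $\mathcal J\models\gamma(\mathcal{KB})$.*

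*Proof.* We use structural induction. Names and $\odot RN$ are covered by (M1), and $\circledcirc R$ by the hypothesis for $R$. The Boolean cases hold because the domains agree and images under an injection commute with $\setminus,\cap,\cup$.

For the remaining cases, assume the claim for $R$ and let $Y\subsetneq\tau(R)$ be a node. Applying (M2) and functionality along the path to $Y$ shows that, for $t\in R^{\mathcal I}$, the only $P_{R,Y}$-successor of $\imath(t)$ is $\widehat{t[Y]}$. With $Y=\{U\}$ and the hypothesis for $C$, this settles $\sigma_{U:C}R$.

Since $\imath$ maps $R^{\mathcal I}$ bijectively onto $(R^\dagger)^{\mathcal J}$, it also gives, for every element $x$,

$$\bigl|\{y\in (R^\dagger)^{\mathcal J}\mid (y,x)\in P_{R,Y}^{\mathcal J}\}\bigr|=\bigl|\{t\in R^{\mathcal I}\mid \widehat{t[Y]}=x\}\bigr| .$$

If $Y=\{U\}$, the right side is $n_R(\langle U{:}\,x\rangle)$, which settles $\exists^{\lessgtr q}[U]R$. If $|Y|\ge2$, it is $n_R(s)$ when $x=\imath(s)$ for an active $Y$-tuple $s$, and $0$ otherwise. Every $Y$-tuple $s$ with $n_R(s)\ge1$ is active, so this settles $\exists^{\lessgtr q}[Y]R$.

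The last claim follows because $\imath$ is injective. ∎

The next lemma removes duplicate reifications.

**Lemma 3.** *For each interpretation $\mathcal J$ of a finite ALCQI signature there is a countable interpretation $\mathcal K$, satisfying the same inclusions, in which:*

*(i) every concept is empty or infinite;*

*(ii) if $x$ and $x'$ have a common $S$-successor and a common $S'$-successor, for distinct role names $S$ and $S'$, then $x=x'$.*

*Proof.* Inclusions are first-order sentences, so by the Löwenheim–Skolem theorem we may assume $\Delta^{\mathcal J}\subseteq\mathbb N$. List the role names as $S_1,\dots,S_m$. Give $\mathcal K$ the domain $\Delta^{\mathcal J}\times\mathbb Z$, put $A^{\mathcal K}=A^{\mathcal J}\times\mathbb Z$ for each concept name $A$, and put

$$S_i^{\mathcal K}=\{((d,a),\,(e,\,a+i\,d))\mid (d,e)\in S_i^{\mathcal J},\ a\in\mathbb Z\}.$$

Each edge $(d,e)$ thus becomes a perfect matching between $\{d\}\times\mathbb Z$ and $\{e\}\times\mathbb Z$. For every role or inverse role, the first coordinate therefore maps the successors of $(d,a)$ bijectively onto those of $d$. Hence the identity $C^{\mathcal K}=C^{\mathcal J}\times\mathbb Z$ is preserved by number restrictions as well as by Boolean operators, and holds for all $C$. So the same inclusions hold, and (i) follows.

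For (ii), suppose that $(d,a)$ and $(d',a')$ share an $S_i$-successor and an $S_j$-successor, with $i\ne j$. Then $a+id=a'+id'$ and $a+jd=a'+jd'$. Subtracting gives $d=d'$, and then $a=a'$. ∎

*Proof of Theorem 1.* (⇒) Let $\mathcal I$ be a weak model. Define $\mathcal J$ on the same domain by (M1) and

$$
\begin{aligned}
(A^X_{RN})^{\mathcal J}&=\{\widehat{t[X]}\mid t\in RN^{\mathcal I}\},\\
Q_Y^{\mathcal J}&=\{(\widehat t,\widehat{t[Y]})\mid t\text{ is active and }Y\text{ is a child of its domain}\},\\
Q_{RN}^{\mathcal J}&=\{(\imath(t),\ell_{RN}(t))\mid t\in RN^{\mathcal I}\}.
\end{aligned}
$$

The existential structural axioms hold by construction. The disjointness and functionality axioms hold because $\imath$ and $\ell_{RN}$ are injective. So $\mathcal J$ mirrors $\mathcal I$, and $\mathcal J\models\gamma(\mathcal{KB})$ by Lemma 2.

For (b), $\mathcal I$ is the restriction of a model. Take a tuple $u$ that is not active, for instance one with fewer than two attributes. By injectivity, its identifiers in that model satisfy $\imath(u)\notin G^{\mathcal J}$ and $\ell_{RN}(u)\notin(A^l_{RN})^{\mathcal J}$. Hence $F^{\mathcal J}=\Delta\times\Delta$ satisfies $\gamma_{free}$.

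(⇐) Apply Lemma 3 to a model of the given TBox, obtaining $\mathcal K$ with domain $\Delta$. Put $D_{\{U\}}=\Delta$, and $D_X=\bigcup_{RN}(A^X_{RN})^{\mathcal K}$ for nodes with $|X|\ge2$. By $\gamma_{rel}$, if $Y$ is a child of $X$, then $Q_Y$ restricts to a total function $D_X\to D_Y$.

We decode each $x\in D_X$ as an $X$-tuple $v_X(x)$, by the recursion

$$v_{\{U\}}(x)=\langle U{:}\,x\rangle,\qquad v_X(x)[Y]=v_Y(Q_Y(x))\quad\text{for each child }Y\text{ of }X. \tag{2}$$

This is well defined because the children partition $X$.

Each $v_X$ is injective. For singletons this is clear. Otherwise, $v_X(x)=v_X(x')$ implies, inductively, that $Q_Y(x)=Q_Y(x')$ for every child $Y$. There are at least two children, so $x=x'$ by Lemma 3(ii).

Put $CN^{\mathcal I}=CN^{\mathcal K}$ and $RN^{\mathcal I}=v_{\tau(RN)}(A_{RN}^{\mathcal K})$. By (2) and injectivity, each active $X$-tuple $t$ equals $v_X(x)$ for exactly one $x\in D_X$, and we put $\imath(t)=x$. The function $\imath$ is injective, since $\gamma_{dsj}$ makes the sets $D_X$ with $|X|\ge2$ disjoint. By $\gamma_{lobj}$, the role $Q_{RN}$ restricts to a bijection $A_{RN}^{\mathcal K}\to(A^l_{RN})^{\mathcal K}$, and we put $\ell_{RN}(t)=Q_{RN}(\imath(t))$ for $t\in RN^{\mathcal I}$.

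Now (M1) holds by definition and (M2) holds by (2). So $\mathcal K$ mirrors $\mathcal I$, and $\mathcal I$ is a weak model by Lemma 2.

For (b), the ranges of $\imath$ and $\ell_{RN}$ lie in $G^{\mathcal K}$ and $(A^l_{RN})^{\mathcal K}$ respectively. The complements of these sets are nonempty by $\gamma_{free}$, and hence infinite by Lemma 3(i). There are only countably many tuples over $\Delta$, so each of these functions extends to an injection on all tuples. No expression of $\mathcal{KB}$ changes its value, and we obtain a model. ∎

For the complexity bound we use two known results. Satisfiability of ALCQI TBoxes and entailment from them are in ExpTime, even with numbers in binary [Tobies, 2001]. Satisfiability of ALC TBoxes is ExpTime-hard [Schild, 1991].

**Corollary 4.** *Knowledge base satisfiability, concept and relation satisfiability, and entailment in DLR± are ExpTime-complete, both for models and for weak models. Here (F1) and (F2) are required of the knowledge base together with the query.*

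*Proof.* Theorem 1 gives the upper bound for knowledge base satisfiability. For a query $E_1\sqsubseteq E_2$, add the trivial axioms $E_1\sqsubseteq E_1$ and $E_2\sqsubseteq E_2$ to $\mathcal{KB}$. By Lemmas 2 and 3, in both constructions above the query holds on one side iff $E_1^\dagger\sqsubseteq E_2^\dagger$ holds on the other. So entailment reduces to entailment in ALCQI. Satisfiability of $C$ or $R$ is non-entailment of $C\sqsubseteq\bot$ or $\circledcirc R\sqsubseteq\bot$.

For hardness, regard ALC roles as relations on $\{U_1,U_2\}$, and write $\exists S.C$ as $\exists[U_1]\sigma_{U_2:C}S$. By Lemma 3, a satisfiable ALC TBox has a countably infinite model, on which identifiers can be chosen freely. So the encoding preserves satisfiability. For the other problems, take as query $\top$, a fresh relation name on $\{U_1,U_2\}$, or $\top\sqsubseteq\bot$. ∎

The same proof gives two further results. Whether (F2) is needed for decidability was left open in [Artale et al., 2017]. Part (b) answers this for knowledge bases without ABoxes.

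**Corollary 5.** *(a) The existence of a finite weak model of a DLR± knowledge base is decidable in ExpTime. (b) Satisfiability is decidable for knowledge bases that satisfy (F1) alone.*

*Proof.* (a) If $\Delta^{\mathcal J}=\{0,\dots,n-1\}$, replace $\mathbb Z$ in Lemma 3 by $\mathbb Z/p$, for a prime $p>\max(n,m)$. Only property (i) is lost, and Theorem 1(a) does not use it. So Theorem 1(a) also holds for finite structures. Finite satisfiability of ALCQI TBoxes is in ExpTime, even with numbers in binary [Lutz et al., 2005].

(b) Condition (F2) was used only to eliminate chains. Without it, use $\exists^{\le q}=\neg\exists^{\ge q+1}$ and

$$\exists^{\ge q}(S\circ P).C\ :=\bigsqcup_{n_1+\dots+n_q=q}\bigl(\exists^{\ge n_1}S.\exists^{\ge 1}P.C\ \sqcap\dots\sqcap\ \exists^{\ge n_q}S.\exists^{\ge q}P.C\bigr),$$

where $n_j\ge0$ and a conjunct with $n_j=0$ is $\top$. To check this, let $m_y$ count the $P$-successors in $C$ of an $S$-successor $y$. The right side says that $\sum_{j=1}^q|\{y\mid m_y\ge j\}|=\sum_y\min(m_y,q)$ is at least $q$. This is equivalent to $\sum_y m_y\ge q$, which is the left side because the sets counted by the $m_y$ are disjoint. ∎

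Finally, we show that none of the three repairs can be omitted. Each example has a single relation name $R$, with $\tau(R)=\{U_1,U_2,U_3\}$.

**Example 6 (empty counts).** Without the condition $n_R(s)\ge1$, the relation $E=\exists^{\le1}[U_1,U_2](R\setminus R)$ contains all $\{U_1,U_2\}$-tuples. Then $\top\sqsubseteq\neg\exists[U_1]E$ has no model. Yet its translation, the structural axioms and $\gamma_{free}$ all hold when $F$ is universal and every other name is empty.

Under that reading, the axiom $\top\sqsubseteq\exists[U_1]\sigma_{U_2:O}E\sqcap\exists^{\le1}[U_1]\sigma_{U_2:O}E$ also forces the concept $O$ to be a singleton. ALCQI with singleton concepts is NExpTime-hard [Tobies, 2000], which is the reason to change the semantics here and not just the mapping.

**Example 7 (chains).** The printed mapping expands $\exists^{\le1}(S_1\circ S_2).C$ as $\exists^{\le1}S_1.\exists^{\le1}S_2.C$. The axiom

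$$\top\sqsubseteq\exists[U_1]\bigl(\exists^{\ge2}[U_1,U_2]R\bigr)\sqcap\exists^{\le1}[U_1]R$$

has no weak model, since each element would be the $U_1$-component of at least two tuples of $R$ and of at most one.

With the printed expansion, however, $\gamma(\mathcal{KB})\cup\gamma_{free}$ has a model on $\mathbb N$. Let $A_R$ and $A_R^l$ consist of the numbers $4n+1$ and $4n+2$, let $A_R^{\{U_1,U_2\}}$ consist of the numbers $4n$, and let each $A_R^{\{U_i\}}$ be $\mathbb N$. Let $Q_{\{U_1,U_2\}}$ send $4n+1$ and $4n+2$ to $4n$, and let $Q_{\{U_1\}}$ send $4n$ to $n$. The other $Q$-roles are the identity, and $F$ is universal. The first conjunct holds at $n$ through $4n$. The second holds because $Q_{\{U_1\}}$ is injective.

**Example 8 (unused tuples).** For $\mathcal{KB}=\{\top\sqsubseteq\circledcirc R\}$, the one-element interpretation in which all names are nonempty satisfies $\gamma(\mathcal{KB})$. But $\mathcal{KB}$ has no model: the identifier of a binary tuple would also identify a ternary tuple of $R$, contradicting injectivity. So one must either use weak models, as in Theorem 1(a), or strengthen the TBox, as in Theorem 1(b).
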